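\documentclass[a4paper,12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator\per{per}
\DeclareMathOperator\tr{tr}
\newcommand\dd{\mathrm{d}}
\newcommand\PPP{\mathrm{PPP}}

\begin{document}
\title{Effective rank and existence of weighted permanental point processes on bounded windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $\alpha$-weighted permanental point process exists for every real covariance kernel if $2\alpha$ is a positive integer, and Br\"and\'en showed that no other weight works for all kernels. We prove that for any given continuous covariance kernel with positive variance on a compact window, real or Hermitian, the process exists for all sufficiently large real $\alpha$. This follows from a dimension-free inequality: the $\alpha$-weighted permanent of a positive semi-definite matrix with positive diagonal is positive once $\lfloor\alpha\rfloor$ is at least five times the effective rank. Here the effective rank is the largest ratio of trace to top eigenvalue under diagonal scaling. The condition is optimal up to the constant. For an integrable stationary kernel, the existence threshold on a large cube is at most proportional to the volume, and in every dimension we construct a rapidly decaying kernel for which this order is attained.

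\medskip\noindent
2020 Mathematics Subject Classification: Primary 60G55; 15A15. Secondary 20C30; 62M30.
\end{abstract}

\section{Introduction}\label{s:intro}

We study which weights are possible for a permanental point process with a prescribed kernel. By a \emph{window} we mean a compact metric space $W$ with a finite Borel measure, written $\dd x$. The main example is a compact subset of $\mathbb R^d$ with Lebesgue measure. By a \emph{kernel} we mean a continuous, Hermitian, positive semi-definite function $C$ on $W\times W$ with $C(x,x)>0$ for all $x$. Its correlation function is $R(x,y)=C(x,y)/\sqrt{C(x,x)C(y,y)}$.

For an $n\times n$ matrix $A=(a_{ij})$ and $\alpha>0$, put
\[
\per_\alpha A=\sum_\sigma\alpha^{\#\sigma}\prod_{i=1}^na_{i\sigma(i)},
\]
where $\#\sigma$ counts the cycles of the permutation $\sigma$. Let $[C](x_1,\dots,x_n)$ be the matrix with entries $C(x_i,x_j)$. We say that $\PPP_\alpha(C)$ exists if there is a point process on $W$ whose joint intensities are $\per_\alpha[C](x_1,\dots,x_n)$, $n\ge1$. Multiple points are allowed if $\dd x$ has atoms. The pair correlation function (PCF) of this process is $1+|R|^2/\alpha$, so $\alpha$ controls the strength of the clustering.

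M{\o}ller and Christoffersen \cite{MC} use these processes as the initial generation and as the noise in their model of a reproducing population. They take $2\alpha$ to be an integer, because a Cox construction is then available. The family is attractive because both its moments and its likelihood are explicit \cite{MM}, and one would like to treat $\alpha$ as a continuous parameter. Shirai and Takahashi \cite{ST,Shirai} conjectured that all $\alpha\ge1/2$ are possible for real kernels, and all $\alpha\ge1$ for Hermitian kernels. Br\"and\'en \cite{Branden} disproved this, but his counterexample changes with $\alpha$. This leaves the question that arises in modelling: for a \emph{given} kernel on a \emph{given} window, is there a half-line of possible weights?

We show that there always is. Our results are as follows.
\begin{enumerate}
\item[(a)] If $A$ is Hermitian positive semi-definite with positive diagonal, then $\per_\alpha A>0$ whenever $\lfloor\alpha\rfloor\ge5N(A)$. Here $N(A)$ is the effective rank defined in \eqref{e:N}. Neither the size nor the rank of $A$ enters (Theorem~\ref{t:main}).
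\item[(b)] For every kernel on every window, in the sense above, $\PPP_\alpha(C)$ exists for all real $\alpha$ above an explicit finite bound (Theorem~\ref{t:main2}).
\item[(c)] For an integrable stationary kernel on $[0,L]^d$, the bound is $O(L^d)$. In every dimension there is a rapidly decaying stationary kernel for which the true threshold has order $L^d$ (Theorem~\ref{t:volume}).
\end{enumerate}
The processes in (b) go beyond the two classical constructions. For the Gaussian kernel used in \cite{MC}, on a large cube with $d\ge2$ and $2\alpha\notin\mathbb N$, they are neither Cox processes nor infinitely divisible (Proposition~\ref{p:gauss}).

Section~\ref{s:related} comments on the assumptions and on earlier work. Section~\ref{s:pos} proves (a), and Section~\ref{s:pp} proves (b) and (c). Appendix~\ref{a:1} states the published results that we use, and Appendix~\ref{a:2} treats the Gaussian kernel.

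\section{Assumptions and related work}\label{s:related}

Let $\mathcal C$ be the integral operator of $C$ on $L^2(W)$. Let $K$ be the continuous kernel of $\mathcal K=\mathcal C(I+\mathcal C)^{-1}$. Items (i)--(ii) concern our assumptions.
\begin{enumerate}
\item[(i)] Theorem~\ref{t:main2} needs no stationarity, smoothness or sign condition. A torus or a sphere is a possible window. A finite window gives multivariate negative binomial distributions \cite{EM}.
\item[(ii)] Neither compactness nor the condition $C(x,x)>0$ can be dropped. Let $C$ be the kernel constructed for Theorem~\ref{t:volume} with $d=1$. On the whole line it has negative $\alpha$-weighted permanents whenever $2\alpha\notin\mathbb N$. If $\phi:(-1,1)\to\mathbb R$ is a homeomorphism, the same is true of $(1-x^2)(1-y^2)C(\phi(x)-\phi(y))$, which extends continuously to $[-1,1]^2$.
\end{enumerate}
Items (iii)--(v) describe what was known about existence.
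\begin{enumerate}
\item[(iii)] There are two classical sufficient conditions \cite{ST,MM}. If $\alpha\in\mathbb N$, or if $C$ is real and $2\alpha\in\mathbb N$, the process is a Cox process driven by a sum of squared Gaussian fields. If $K\ge0$ pointwise, the process exists for every $\alpha>0$ and is infinitely divisible.
\item[(iv)] If $C$ has finite rank $r$, a Wishart matrix gives existence for $\alpha\ge r-1$, and for $\alpha\ge(r-1)/2$ in the real case; see \cite{Shirai,SS}. Related constructions cover diagonal plus low rank matrices \cite{Royen} and kernels on the line with a finite-dimensional Markov structure \cite{Bru}. Br\"and\'en \cite{Branden}, building on Scott and Sokal \cite{SS}, showed that the rank bounds are sharp. They give nothing for a kernel of infinite rank.
\item[(v)] Maunoury \cite{Maunoury} characterised existence by the non-negativity of all weighted permanents of $K$, on all compact sub-windows. He pointed out that this is an infinite list of conditions and that a finitely checkable replacement was open; see also \cite{EM}. Theorem~\ref{t:main2} gives one scalar sufficient condition. To our knowledge, no earlier criterion gives a half-line of weights for every kernel.
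\end{enumerate}
Finally, we record the origin of our tools.
\begin{enumerate}
\item[(vi)] The expansion \eqref{e:expand} of weighted permanents over partitions is known; see \cite{Jucys,Crane}. Lemma~\ref{l:column} is a consequence of the Littlewood--Merris--Watkins identities for immanants \cite{MW}. The proof of Lemma~\ref{l:point} uses the commutation relation for Jucys--Murphy elements \cite{OV}, and its function $\xi$ is a transform of Kerov's cotransition measure \cite{Kerov}. The passage from weighted permanents to complete monotonicity in the lower bound of Theorem~\ref{t:volume} follows \cite{Branden}.
\end{enumerate}

\section{Positivity of weighted permanents}\label{s:pos}

\subsection{Effective rank}

Throughout, $\|\cdot\|$ applied to an operator is the operator norm, inner products are conjugate linear in the first argument, and $\preceq$ is the positive semi-definite order.

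Let $A$ be Hermitian positive semi-definite with positive diagonal. Its \emph{effective rank} is
\begin{equation}\label{e:N}
N(A)=\sup_Z\frac{\tr(ZAZ)}{\|ZAZ\|},
\end{equation}
where $Z$ ranges over the non-zero real diagonal matrices. If $a_{ij}=\langle v_i,v_j\rangle$, then $N(A)$ is the least constant such that
\begin{equation}\label{e:Nvec}
\sum_iz_i\|v_i\|^2\le N(A)\Bigl\|\sum_iz_iv_iv_i^*\Bigr\|\qquad\text{for all }z_i\ge0.
\end{equation}
Thus $1\le N(A)\le\operatorname{rank}A$, and $N(A)$ does not change when the $v_i$ are rescaled. For a kernel $C$, let $N(C)$ be the supremum of $N([C](x_1,\dots,x_n))$ over all $n$ and all $x_1,\dots,x_n\in W$.

\begin{proposition}\label{p:N}
Let $\pi$ be a probability measure on $W$, or on a larger window to which the kernel $C$ extends. Then
\begin{equation}\label{e:Nbound}
N(C)\le\Bigl\{\inf_{x\in W}\int|R(x,y)|^2\,\pi(\dd y)\Bigr\}^{-1}.
\end{equation}
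In particular, $N(C)<\infty$.
\end{proposition}

\begin{proof}
Write $R(x,y)=\langle v_x,v_y\rangle$ with unit vectors in a Hilbert space. For $M=\sum_iz_iv_{x_i}v_{x_i}^*$ we have
\[
\|M\|\ge\int\langle v_y,Mv_y\rangle\,\pi(\dd y)=\sum_iz_i\int|R(x_i,y)|^2\,\pi(\dd y),
\]
which gives \eqref{e:Nbound}. By compactness there are $y_1,\dots,y_k$ such that $\max_j|R(x,y_j)|^2\ge1/2$ for all $x\in W$. The uniform distribution on these points gives $N(C)\le2k$.
\end{proof}

So the effective rank is controlled by the number of regions of strong correlation needed to cover the window, even when the rank is infinite.

\subsection{First main result}

\begin{theorem}\label{t:main}
Let $A$ be a Hermitian positive semi-definite matrix with positive diagonal, and let $\alpha$ be real. If $\lfloor\alpha\rfloor\ge5N(A)$, then $\per_\alpha A>0$.
\end{theorem}

The linear dependence on $N(A)$ cannot be improved. For every non-integer $\alpha\in(0,r-1)$, the construction in \cite{Branden} gives a positive semi-definite matrix of rank at most $r$ with $\per_\alpha A<0$. Hence the constant $5$ cannot be replaced by a number below $1$. We do not determine the best constant.

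\subsection{Proof of Theorem~\ref{t:main}}

We use the notation for partitions and the facts (R1)--(R4) from Appendix~\ref{a:1}.

Rescaling multiplies $\per_\alpha A$ by a positive number. We may therefore assume that $a_{ij}=\langle v_i,v_j\rangle$ for unit vectors $v_1,\dots,v_n\in\mathbb C^D$, with $D>n$. For $S\subseteq\{1,\dots,n\}$ and a partition $\lambda$ of $|S|$, put
\[
\psi_S=\bigotimes_{i\in S}v_i,\qquad p_\lambda(S)=\langle\psi_S,P_\lambda\psi_S\rangle\ge0,
\]
with $p_\emptyset(\emptyset)=1$. By (R3), the principal submatrix $A_S$ satisfies
\begin{equation}\label{e:expand}
\per_\alpha A_S=\sum_{\lambda}(\alpha)_\lambda\,p_\lambda(S).
\end{equation}
Here $(\alpha)_\lambda>0$ if $\lambda$ has at most $\alpha$ rows. We shall show that partitions with many rows contribute little. Lemma~\ref{l:column} bounds their contribution by terms in which many points have been deleted. Lemma~\ref{l:point} controls the effect of deleting one point, but only for partitions with few rows. An induction combines the two.

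\begin{lemma}\label{l:point}
Let $m$ be an integer with $1\le m\le\alpha$. For every non-empty $S$ and every unit vector $e\in\mathbb C^D$,
\[
\sum_{i\in S}|\langle e,v_i\rangle|^2\sum_{\ell(\mu)<m}(\alpha)_\mu\,p_\mu(S\setminus\{i\})
\le\sum_{\ell(\lambda)\le m}(\alpha)_\lambda\,p_\lambda(S),
\]
where $\mu$ and $\lambda$ are partitions of $|S|-1$ and $|S|$, respectively.
\end{lemma}

\begin{proof}
Relabel so that $S=\{1,\dots,k\}$. Fix a partition $\lambda$ of $k$ with $\ell\le m$ rows. Every box of $\lambda$ has content at least $1-\ell$. So for $u>\ell-1$ we can define positive semi-definite operators
\[
Y_i(u)=\sum_{\mu\nearrow\lambda}\frac{P^{(i)}_\mu P_\lambda}{u+c(\lambda/\mu)},\qquad i=1,\dots,k.
\]
By (R2), $(u+X_i)Y_i(u)=P_\lambda$. The sum of the $Y_i(u)$ is a linear combination of permutations which commutes with all permutations. By (R1),
\[
\sum_{i=1}^kY_i(u)=\xi(u)P_\lambda
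\]
for a scalar $\xi(u)$, and $\xi$ is decreasing.

Add one more tensor factor $\mathbb C^D$, labelled $0$, and let the preceding operators act trivially on it. Put
\[
X_0=\sum_{i=1}^k(0\,i),\qquad Q(u)=\sum_{i=1}^k(0\,i)\,Y_i(u).
\]
Both commute with the permutations of $1,\dots,k$, and hence with $P_\lambda$. Thus they preserve $\mathcal E=\mathbb C^D\otimes\operatorname{range}P_\lambda$, and $Q(u)$ vanishes on $\mathcal E^\perp$. Since $(0\,i)X_0(0\,i)=X_i+(0\,i)$, we have
\[
(u+X_0)(0\,i)=(0\,i)(u+X_i)+I.
\]
Multiply on the right by $Y_i(u)$ and sum over $i$. On $\mathcal E$ this gives $(u+X_0)Q(u)=X_0+\xi(u)$, that is,
\begin{equation}\label{e:key}
(u+X_0)\{I-Q(u)\}=\{u-\xi(u)\}I\qquad\text{on }\mathcal E.
\end{equation}

Apply (R2) to all $k+1\le D$ factors. The eigenvalues of the self-adjoint operator $X_0$ on $\mathcal E$ are the contents of the boxes that can be added to $\lambda$, and the smallest is $-\ell$. The left side of \eqref{e:key} is therefore singular at $u=\ell$, which forces $\xi(\ell)=\ell$. For $u>\ell$ we get $u-\xi(u)>0$, so
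\[
I-Q(u)=\{u-\xi(u)\}(u+X_0)^{-1}
\]
is positive definite on $\mathcal E$. By continuity, $Q(u)\preceq P_\lambda$ for all $u\ge\ell$, and in particular for $u=\alpha$.

Let $E_i$ act as $ee^*$ on the $i$th factor. Checking on product vectors shows that
\[
\langle e\otimes\varphi,(0\,i)(e\otimes\varphi')\rangle=\langle\varphi,E_i\varphi'\rangle.
\]
Consequently $\sum_iE_iY_i(\alpha)\preceq P_\lambda$. Put $G_\mu=\sum_iE_iP_\mu^{(i)}$ and multiply by $(\alpha)_\lambda>0$ to obtain
\begin{equation}\label{e:op}
\sum_{\mu\nearrow\lambda}(\alpha)_\mu G_\mu P_\lambda\preceq(\alpha)_\lambda P_\lambda.
\end{equation}

The projections $E_i$ and $P^{(i)}_\mu$ commute, so $G_\mu\succeq0$. Also $G_\mu$ commutes with all permutations, so each term on the left of \eqref{e:op} is positive semi-definite. By (R2), $G_\mu=\sum_{\lambda:\,\mu\nearrow\lambda}G_\mu P_\lambda$. If $\ell(\mu)<m$, then every $\lambda$ in this sum has at most $m$ rows. We sum \eqref{e:op} over all $\lambda$ with $\ell(\lambda)\le m$ and discard the terms with $\ell(\mu)=m$. This yields
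\[
\sum_{\ell(\mu)<m}(\alpha)_\mu G_\mu\preceq\sum_{\ell(\lambda)\le m}(\alpha)_\lambda P_\lambda.
\]
The lemma follows because $\langle\psi_S,G_\mu\psi_S\rangle=\sum_i|\langle e,v_i\rangle|^2p_\mu(S\setminus\{i\})$.
\end{proof}

\begin{lemma}\label{l:column}
Let $\lambda$ be a partition of $|S|$ with $\ell\ge1$ rows. Put $\mu=(\lambda_1-1,\dots,\lambda_\ell-1)$ and $h_j=\lambda_j+\ell-j$. Then
\[
h_1\cdots h_\ell\;p_\lambda(S)\le\sum_{B\subseteq S,\,|B|=\ell}p_\mu(S\setminus B).
\]
\end{lemma}

\begin{proof}
Consider the operator
\[
\Gamma=\sum_{B\subseteq S,\,|B|=\ell}P^B_{(1^\ell)}\otimes P^{S\setminus B}_\mu,
\]
where a superscript indicates the factors on which a projection acts. It is a positive semi-definite linear combination of permutations and commutes with all permutations. By (R1) it is a non-negative combination of the isotypic projections. To find the coefficient of $P_\lambda$, take the trace in the irreducible representation $\lambda$. By (R4) the coefficient is
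\[
\binom{|S|}{\ell}\frac{f^\mu}{f^\lambda}=\frac{h_1\cdots h_\ell}{\ell!}.
\]
The equality holds because $h_1,\dots,h_\ell$ are the hook lengths in the first column of $\lambda$, and the other hook lengths of $\lambda$ are those of $\mu$. Hence $\langle\psi_S,\Gamma\psi_S\rangle\ge h_1\cdots h_\ell\,p_\lambda(S)/\ell!$. On the other hand,
\[
\langle\psi_S,\Gamma\psi_S\rangle=\sum_{|B|=\ell}\frac{\det A_B}{\ell!}\,p_\mu(S\setminus B),
\]
and $\det A_B\le1$ by Hadamard's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $m=\lfloor\alpha\rfloor$, so that $m\ge5N(A)\ge5$. Define
\[
T(S)=\sum_\lambda|(\alpha)_\lambda|\,p_\lambda(S),\qquad
U(S)=\sum_{\ell(\lambda)\ge m}|(\alpha)_\lambda|\,p_\lambda(S).
\]

We first bound $U(S)$. In the notation of Lemma~\ref{l:column},
\[
(\alpha)_\lambda=(\alpha)_\mu\prod_{j=1}^\ell(h_j-\ell+\alpha).
\]
That lemma therefore gives
\begin{equation}\label{e:weighted}
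|(\alpha)_\lambda|\,p_\lambda(S)\le\prod_{j=1}^\ell\Bigl|1-\frac{\ell-\alpha}{h_j}\Bigr|\;\sum_{|B|=\ell}|(\alpha)_\mu|\,p_\mu(S\setminus B).
\end{equation}
The $h_j$ are distinct positive integers. If $\ell=m$, the product in \eqref{e:weighted} is at most $\prod_{h=1}^m(1+1/h)=m+1$. Suppose that $\ell=m+k$ with $k\ge1$, and put $t=\ell-\alpha\in(0,k]$. The positive integers $h$ with $|1-t/h|>1$ are those below $t/2$. They form a set $\{1,\dots,q\}$ with $0\le q\le k-1$. So the product is at most
\[
\prod_{h=1}^q\frac{k-h}{h}=\binom{k-1}{q}\le2^{k-1}.
\]
For fixed $\ell$, the map $\lambda\mapsto\mu$ is injective. Summing \eqref{e:weighted}, we obtain
\begin{equation}\label{e:U}
U(S)\le(m+1)\sum_{|B|=m}T(S\setminus B)+\sum_{k\ge1}2^{k-1}\sum_{|B|=m+k}T(S\setminus B).
\end{equation}

We now prove the following two inequalities together, by induction on $|S|$:
\begin{align}
\sum_{i\in S}T(S\setminus\{i\})&\le\frac m4\,T(S),\label{e:I1}\\
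U(S)&\le\frac15\,T(S).\label{e:I2}
\end{align}
For $S=\emptyset$ both left sides vanish. Let $S\ne\emptyset$, and assume both inequalities for all proper subsets of $S$. Put
\[
z_i=T(S\setminus\{i\})-U(S\setminus\{i\})\ge\tfrac45\,T(S\setminus\{i\}),\qquad i\in S.
\]
By Lemma~\ref{l:point}, $\|\sum_{i\in S}z_iv_iv_i^*\|\le T(S)$. Hence \eqref{e:Nvec} gives
\[
\sum_{i\in S}z_i\le N(A)\,T(S)\le\frac m5\,T(S),
\]
and \eqref{e:I1} follows for $S$. Applying \eqref{e:I1} repeatedly, to $S$ and to its subsets, we get
\[
\sum_{|B|=\ell}T(S\setminus B)\le\frac{(m/4)^\ell}{\ell!}\,T(S),\qquad\ell\ge1.
\]
Insert this in \eqref{e:U} and use $(m+k)!\ge m!\,m^k$. Then
\[
U(S)\le\frac{(m/4)^m}{m!}\Bigl(m+1+\sum_{k\ge1}\frac{2^{k-1}}{4^k}\Bigr)T(S)=\theta_mT(S),
\]
where $\theta_m=(m+\tfrac32)(m/4)^m/m!$. We have $\theta_5<0.17$, and for $m\ge5$,
\[
\frac{\theta_{m+1}}{\theta_m}=\frac14\Bigl(1+\frac1m\Bigr)^m\,\frac{2m+5}{2m+3}\le\frac34\cdot\frac{15}{13}<1.
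\]
This proves \eqref{e:I2} for $S$ and completes the induction.

Since $T(\emptyset)=1$, \eqref{e:I1} shows that $T(S)>0$ for every $S$. Finally, by \eqref{e:expand} and \eqref{e:I2},
\[
\per_\alpha A_S\ge T(S)-2U(S)\ge\tfrac35\,T(S)>0.\qedhere
\]
\end{proof}

\section{Existence on bounded windows}\label{s:pp}

\subsection{Second main result}

Recall that $K$ is the kernel of $\mathcal K=\mathcal C(I+\mathcal C)^{-1}$. Determinants of operators are Fredholm determinants.

\begin{theorem}\label{t:main2}
Let $C$ be a continuous Hermitian positive semi-definite kernel on a compact window $W$, with $C(x,x)>0$ for all $x$. Then
\begin{equation}\label{e:NK}
N(K)\le(1+\|\mathcal C\|)\,N(C)<\infty,
\end{equation}
and $\PPP_\alpha(C)$ exists for every real $\alpha$ with $\lfloor\alpha\rfloor\ge5N(K)$. Its Janossy densities are the strictly positive functions
\begin{equation}\label{e:janossy}
j_n(x_1,\dots,x_n)=\det(I+\mathcal C)^{-\alpha}\per_\alpha[K](x_1,\dots,x_n),\qquad n\ge0.
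\end{equation}
\end{theorem}

\begin{proof}
Write $C(x,y)=\langle v_x,v_y\rangle$, where $x\mapsto v_x$ is continuous. Define $Vf=\int f(y)v_y\,\dd y$ for $f\in L^2(W)$. Then $\mathcal C=V^*V$ is trace class, and $\mathcal K=V^*(I+VV^*)^{-1}V$. Thus
\[
K(x,y)=\langle Jv_x,Jv_y\rangle,\qquad J=(I+VV^*)^{-1/2}.
\]
In particular $K$ is a kernel, with $K(x,x)>0$. For $M=\sum_iz_iv_{x_i}v_{x_i}^*$ with $z_i\ge0$, we have
\[
\tr(JMJ)\le\tr M,\qquad\|M\|\le(1+\|\mathcal C\|)\,\|JMJ\|.
\]
Together with Proposition~\ref{p:N}, this proves \eqref{e:NK}.

By Theorem~\ref{t:main}, the functions \eqref{e:janossy} are positive. Note that $\|\mathcal K\|<1$. Let $g\ge0$ be measurable with $\|g\|_\infty\|\mathcal K\|<1$. By \eqref{e:fredholm} and the identity $(I-g\mathcal K)(I+\mathcal C)=I-(g-1)\mathcal C$,
\begin{equation}\label{e:pgfl}
\sum_{n\ge0}\frac1{n!}\int_{W^n}j_n(x_1,\dots,x_n)\prod_{i=1}^ng(x_i)\,\dd x_i=\det\{I-(g-1)\mathcal C\}^{-\alpha}.
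\end{equation}
For $g=1$ the sum equals $1$. So the $j_n$ are the Janossy densities of a finite point process, and \eqref{e:pgfl} is its probability generating functional.

Take $g=1+th$, with $h\ge0$ bounded and $t>0$ small. The coefficient of $t^n/n!$ on the left is the integral of $h^{\otimes n}$ against the $n$th factorial moment measure. By \eqref{e:fredholm}, the coefficient on the right is the integral of $h^{\otimes n}\per_\alpha[C]$. Both measures are symmetric, so they agree by polarisation.
\end{proof}

It is often natural to fix the intensity and vary the weight. This is the parametrisation of Shirai and Takahashi, whose parameter is $1/\alpha$ and equals $0$ for the Poisson process. The next result says that, for each fixed kernel and window, their conjecture holds near the Poisson process.

\begin{corollary}\label{c:fixed}
Let $R$ be a kernel on a compact window with $R(x,x)=1$ and integral operator $\mathcal R$, and let $\rho>0$. Then $\PPP_\alpha(\rho R/\alpha)$, which has intensity $\rho$ and PCF $1+|R|^2/\alpha$, exists whenever
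\[
\alpha\ge1+5N(R)+\sqrt{5N(R)\,\rho\,\|\mathcal R\|}.
\]
\end{corollary}

\begin{proof}
The condition implies $\alpha-1\ge5N(R)(1+\rho\|\mathcal R\|/\alpha)$. Apply Theorem~\ref{t:main2} and \eqref{e:NK}.
\end{proof}

The following example, proved in Appendix~\ref{a:2}, shows that these processes cannot in general be obtained as in item (iii).

\begin{proposition}\label{p:gauss}
Let $d\ge2$, $W=[-L/2,L/2]^d$ and $C(x,y)=t\exp(-\|x-y\|^2/\tau^2)$ with $t,\tau>0$. Suppose that $2\alpha\notin\mathbb N$ and that $\PPP_\alpha(C)$ exists. Then it is not a Cox process. If $L$ is large enough, depending only on $d$, $t$ and $\tau$, it is not infinitely divisible either.
\end{proposition}

\subsection{Growing windows}

We now consider stationary kernels on $\mathbb R^d$, written $C(x-y)$, with $R=C/C(0)$. Let $\alpha_*(C,L)$ be the infimum of all $a\ge0$ such that $\PPP_\alpha(C)$ exists on $[0,L]^d$ for every $\alpha>a$.

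\begin{theorem}\label{t:volume}
Let $d\ge1$. For every integrable stationary kernel $C$,
\begin{equation}\label{e:upper}
\limsup_{L\to\infty}\frac{\alpha_*(C,L)}{L^d}\le\frac{5\bigl(1+\int|C|\bigr)}{\int|R|^2}.
\end{equation}
Conversely, there is a real stationary kernel with $C(x)=O(e^{-\|x\|^2})$ such that
\begin{equation}\label{e:lower}
\alpha_*(tC,L)\ge\frac{L^d-1}2\qquad\text{for all }t>0\text{ and }L=1,2,\dots
\end{equation}
\end{theorem}

\begin{proof}
On every window, $\|\mathcal C\|\le\int|C|$. Proposition~\ref{p:N}, with $\pi$ uniform on $[-s,L+s]^d$, gives
\[
N(C)\le(L+2s)^d\Big/\int_{[-s,s]^d}|R|^2
\]
on $[0,L]^d$. Apply Theorem~\ref{t:main2}, let $L\to\infty$, and then let $s\to\infty$. This proves \eqref{e:upper}.

\emph{Construction of the kernel.} Let $\phi\ne0$ be smooth, real, even and supported in the ball of radius $1/8$ about $0$. Put
\[
C_0(x)=e^{-\|x\|}\,\frac{\phi*\phi(x)}{\phi*\phi(0)}.
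\]
Its Fourier transform is a positive multiple of the convolution of $(1+\|\omega\|^2)^{-(d+1)/2}$ with $\hat\phi^2$. Hence $\hat C_0(\omega)\ge c(1+\|\omega\|)^{-d-1}$ for some $c>0$.

Let $O$ be an open ball about $0$ on which $C_0>0$. Choose disjoint open balls $O_k\subset O\setminus\{0\}$, for $k\in\mathbb Z^d\setminus\{0\}$, with $O_{-k}=-O_k$. Choose smooth real functions $b_k$, supported in $O_k$ and taking both signs, with $b_{-k}(y)=b_k(-y)$. Define
\[
C(x)=C_0(x)+\sum_{k\ne0}b_k(x-k).
\]
After multiplying each pair $b_k,b_{-k}$ by a small positive constant, we have $\sum_k|\hat b_k|\le\hat C_0$ and $C(x)=O(e^{-\|x\|^2})$. Then $C$ is continuous, even and positive semi-definite. Moreover,
\begin{equation}\label{e:values}
C(y)=C_0(y),\qquad C(k+y)=b_k(y),\qquad y\in O,\ k\in\mathbb Z^d\setminus\{0\}.
\end{equation}

By stationarity we may use the window $W=[1/2,L+1/2]^d$. Suppose that $\PPP_\alpha(tC)$ exists on $W$. Joint intensities are non-negative, so by continuity $\per_\alpha[C]\ge0$ on $W^n$ for all $n$.

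\emph{Reduction to finite rank.} Write $C(x-y)=\langle v_x,v_y\rangle$ with real vectors. Let $\mathcal I=\{1,\dots,L\}^d$ and $r=L^d$. By \eqref{e:values}, the vectors $v_i$, $i\in\mathcal I$, are orthonormal. Let $\Pi$ be the projection onto their span, and let $0<\varepsilon<1$. For $x_1,\dots,x_q\in W$ and $Z=\operatorname{diag}(z_1,\dots,z_q)$,
\[
\det\Bigl(I-(1-\varepsilon)\Pi-\varepsilon\sum_kz_kv_{x_k}v_{x_k}^*\Bigr)=\varepsilon^r\det\bigl(I-Z[C_\varepsilon](x_1,\dots,x_q)\bigr),
\]
where $C_\varepsilon(x,y)=\langle v_x,\{\Pi+\varepsilon(I-\Pi)\}v_y\rangle$. By (P1), the $(-\alpha)$th power of the left side has non-negative Taylor coefficients at $Z=0$. Therefore all $\alpha$-weighted permanents of $C_\varepsilon$ are non-negative. Letting $\varepsilon\to0$, the same holds for the function
\[
\langle v_x,\Pi v_y\rangle=u(x)^Tu(y),\qquad u(x)=\bigl(C(x-i)\bigr)_{i\in\mathcal I}\in\mathbb R^r.
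\]

\emph{Conclusion.} Let $e_i$ be the standard basis vectors of $\mathbb R^r$. By \eqref{e:values}, $u(i)=e_i$, and for distinct $i,j\in\mathcal I$,
\[
u(i+y)=C_0(y)e_i+b_{i-j}(y)e_j,\qquad y\in O_{i-j}.
\]
For each pair $\{i,j\}$ choose two such vectors, with opposite signs of $b_{i-j}(y)$. Call these vectors, together with the $e_i$, $u_1,\dots,u_q$. The matrices $u_ku_k^T$ span the symmetric $r\times r$ matrices. There are also weights $w_k>0$ with $\sum_kw_ku_ku_k^T=I$. To find them, give the two vectors of each pair small weights for which the off-diagonal entries cancel, and fill up the diagonal with the $e_i$.

For $0<s_k<w_k$ we have
\[
\det\Bigl(\sum_ks_ku_ku_k^T\Bigr)^{-\alpha}=\det\Bigl(I-\sum_k(w_k-s_k)u_ku_k^T\Bigr)^{-\alpha},
\]
and the sum on the right has norm less than $1$. By (P1), the left side is completely monotone in this range. By homogeneity it is so on $(0,\infty)^q$. Now (P3) gives $2\alpha\in\mathbb N$ or $2\alpha\ge r-1$, which proves \eqref{e:lower}.
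\end{proof}

The theorem identifies the worst-case order of the threshold. For a particular kernel the threshold may be smaller, and we do not determine it.

\appendix

\section{Background results}\label{a:1}

\subsection*{The symmetric group}

A partition $\lambda=(\lambda_1\ge\dots\ge\lambda_\ell>0)$ is identified with its set of boxes $\{(i,j):1\le j\le\lambda_i\}$. It has $\ell(\lambda)=\ell$ rows. The content of the box $(i,j)$ is $j-i$, and
\[
(\alpha)_\lambda=\prod_{(i,j)\in\lambda}(\alpha+j-i).
\]
We write $\mu\nearrow\lambda$ if $\lambda$ is obtained from $\mu$ by adding one box, and $c(\lambda/\mu)$ for the content of that box.

Let the symmetric group $\mathfrak S_k$ act on $(\mathbb C^D)^{\otimes k}$, with $D\ge k$, by permuting the factors. For a partition $\lambda$ of $k$, let $P_\lambda$ be the orthogonal projection onto the isotypic component of type $\lambda$. Let $P_\mu^{(i)}$ be the corresponding projections for the subgroup fixing $i$. Put $X_i=\sum_{j\ne i}(i\,j)$, a sum of transpositions in $\mathfrak S_k$. The following facts are standard \cite{FH,Jucys,OV}.
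\begin{enumerate}
\item[(R1)] The $P_\lambda$ are non-zero, mutually orthogonal and sum to $I$. They span the space of linear combinations of permutations that commute with all permutations. The projection $P_{(1^k)}$ is the antisymmetriser.
\item[(R2)] The projection $P_\mu^{(i)}P_\lambda$ is non-zero if and only if $\mu\nearrow\lambda$. On its range, $X_i$ acts as the scalar $c(\lambda/\mu)$.
\item[(R3)] $\sum_\sigma\alpha^{\#\sigma}\sigma=\sum_\lambda(\alpha)_\lambda P_\lambda$.
\item[(R4)] The dimension $f^\lambda$ of the irreducible representation $\lambda$ is $k!$ divided by the product of the hook lengths. Suppose that $\lambda$ is obtained from $\mu$ by adding $\ell$ boxes in distinct rows. Then its restriction to $\mathfrak S_\ell\times\mathfrak S_{k-\ell}$ contains $\mathrm{sign}\otimes\mu$ exactly once.
\end{enumerate}

\subsection*{Weighted permanents and determinants}

\begin{enumerate}
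\item[(P1)] For vectors $v_1,\dots,v_q$, let $F(z)=\det(I-\sum_kz_kv_kv_k^*)^{-\alpha}$. Then \cite{VJ}
\[
\partial_{k_1}\cdots\partial_{k_n}F(0)=\per_\alpha\bigl(\langle v_{k_i},v_{k_j}\rangle\bigr)_{i,j\le n}.
\]
If all these numbers are non-negative, then all partial derivatives of $F$ are non-negative at every $z\ge0$ with $\|\sum_kz_kv_kv_k^*\|<1$. Indeed, $\|\sum_k\zeta_kv_kv_k^*\|\le\|\sum_k|\zeta_k|v_kv_k^*\|$ for complex $\zeta_k$, so the Taylor series at $0$ converges near $z$.
\item[(P2)] Let $C$ be a kernel and $g$ a bounded measurable function with $\|g\|_\infty\|\mathcal C\|<1$. Then \cite{ST}
\begin{equation}\label{e:fredholm}
\det(I-g\mathcal C)^{-\alpha}=\sum_{n\ge0}\frac1{n!}\int_{W^n}\per_\alpha[C](x_1,\dots,x_n)\prod_{i=1}^ng(x_i)\,\dd x_i.
\end{equation}
\item[(P3)] A smooth function is completely monotone if, for every $n\ge0$, $(-1)^n$ times each partial derivative of order $n$ is non-negative. Let $u_1,\dots,u_q\in\mathbb R^r$ be such that the $u_ku_k^T$ span the symmetric matrices, and let $\alpha>0$. Then $\det(\sum_ks_ku_ku_k^T)^{-\alpha}$ is completely monotone on $(0,\infty)^q$ if and only if $2\alpha\in\mathbb N$ or $2\alpha\ge r-1$. This form of Gindikin's theorem is \cite[Theorem~1.3]{SS}.
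\end{enumerate}

\section{The Gaussian kernel}\label{a:2}

We prove Proposition~\ref{p:gauss}.

\emph{The process is not Cox.} Call a real covariance function $C'$ \emph{admissible} if
\begin{equation}\label{e:laplace}
\det\bigl\{I+\operatorname{diag}(s_1,\dots,s_n)[C'](x_1,\dots,x_n)\bigr\}^{-\alpha}
\end{equation}
is completely monotone on $(0,\infty)^n$ for all points $x_1,\dots,x_n$ of its domain.

Suppose that the process is Cox. Consider the averages of its driving measure over shrinking balls around interior points $x_1,\dots,x_n$. Their product moments converge to weighted permanents of $C$. By (P1) and the method of moments, the averages converge in law to a non-negative vector with Laplace transform \eqref{e:laplace} for $C'=C$. Hence $C$ is admissible near $0$.

Admissibility is preserved by pointwise limits, by rescaling the argument, and by multiplication with $a(x)a(y)$ for a positive function $a$. It is also preserved when $\langle v_x,v_y\rangle$ is modified by projecting all vectors onto the orthogonal complement of some $v_{x_0}$. To see this, include $x_0$ in \eqref{e:laplace}, multiply by $(1+s_0\|v_{x_0}\|^2)^\alpha$, and let $s_0\to\infty$.

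Restricting to a coordinate plane, we find that
\[
e^{x\cdot y}=\sum_{a,b\ge0}\frac{(x_1y_1)^a(x_2y_2)^b}{a!\,b!}
\]
is admissible near $0\in\mathbb R^2$. Its vector $v_x$ has coordinates $x_1^ax_2^b/\sqrt{a!\,b!}$. Fix $r$, and put $k=2^r$ and $\mathcal A=\{2,4,\dots,2^r\}$. Let $\mathcal S$ consist of all $(a,b)$ with $a+b<k$, together with all $(a,k-a)$ with $0\le a\le k$ and $a\notin\mathcal A$. This set is closed under decreasing either coordinate.

Taking divided differences shows that the span of $\{v_x:x\in\varepsilon\mathcal S\}$ converges, as $\varepsilon\to0$, to the span of the coordinate vectors indexed by $\mathcal S$. So the series remains admissible when its terms with $(a,b)\in\mathcal S$ are deleted. Now replace $x,y$ by $\delta x,\delta y$, divide by $\delta^{2k}$, and let $\delta\to0$. We obtain the admissible function $u(x)^Tu(y)$, where
\[
u(x)=\bigl(x_1^ax_2^{k-a}\big/\sqrt{a!\,(k-a)!}\,\bigr)_{a\in\mathcal A}\in\mathbb R^r.
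\]
The sums $a+a'$ with $a\le a'$ in $\mathcal A$ are distinct. Hence the pairwise products of the coordinates of $u$ are linearly independent, and finitely many of the matrices $u(x)u(x)^T$ span the symmetric matrices. In \eqref{e:laplace} for these points, replace each $s_i$ by $\kappa s_i$, multiply by $\kappa^{r\alpha}$, and let $\kappa\to\infty$. Then (P3) gives $2\alpha\ge r-1$. Since $r$ is arbitrary, this is a contradiction.

\emph{The process is not infinitely divisible.} With inner products in $L^2(W)$,
\[
K(x,y)=C(x,y)-\bigl\langle C(\cdot,x),(I+\mathcal C)^{-1}C(\cdot,y)\bigr\rangle.
\]
As $L\to\infty$, the operators $\mathcal C$, extended by zero to $L^2(\mathbb R^d)$, converge strongly, and so do the resolvents. Thus $K(x,y)\to K_\infty(x-y)$, where $K_\infty$ is the even Schwartz function with Fourier transform $\hat C/(1+\hat C)$.

Suppose that $K_\infty\ge0$. Then $\int K_\infty<1$ and $C=\sum_{n\ge1}K_\infty^{*n}$, so
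\[
\int e^{sx_1}C(x)\,\dd x=\sum_{n\ge1}\Bigl(\int e^{sx_1}K_\infty(x)\,\dd x\Bigr)^n.
\]
The right side is infinite for large $s$, while the left side is finite. Hence $K_\infty(x)<0$ for some $x$, and $K(x,0)<0$ for all large $L$.

Join $0$ to $x$ by a chain of points so close together that $K$ is posit
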